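# Vocabulary Dependence in Probabilistic Logic Programming under Inheritance with Overriding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the tight answer to a ground query changes when unused constants are added to the vocabulary of a consistent probabilistic logic program. Programs are function-free and have rational bounds. Under $z$-entailment, the answer never changes. Under $lex$-entailment, we determine exactly which sequences of nonempty answers occur: they are those given by the cheapest computations of nondeterministic polynomial-time machines on unary input. The answers become constant if each default has at most one variable. With two variables, even for monadic 1-conjunctive programs, deciding whether they are constant, eventually constant, or convergent is $\Pi^0_1$-, $\Sigma^0_2$-, and $\Pi^0_3$-complete, respectively. For programs with binary predicates, we also show that vocabulary dependence occurs, and is undecidable, under every notion of entailment that satisfies a weak postulate against drowning.

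## 1 INTRODUCTION

Lukasiewicz [18] strengthens logical entailment for probabilistic logic programs by a mechanism of *inheritance with overriding*. A program is replaced by its ground instances, and the purely probabilistic instances are read as defaults. Conflicts are then resolved by $z$- or $lex$-entailment [17], the probabilistic versions of Pearl's system $Z$ [22] and Lehmann's lexicographic closure [15]. The former has the *drowning problem*: it discards defaults that take no part in any conflict. The latter avoids this by counting violated defaults.

Grounding, however, refers to a vocabulary, which may contain constants that occur in neither the program nor the query. These constants name individuals about whom nothing specific is known, but their defaults are counted too. The irrelevance and complexity results in [18] keep the vocabulary fixed. To our knowledge, the later work on this approach, such as [19, 20], does not study the effect of enlarging it either. We therefore ask: *what can happen to an answer when more and more anonymous individuals are added?*

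Related questions are known in other formalisms. Domain independence of database queries is undecidable [3], and language independence has been studied for ordinary logic programs [21]. Domain-size effects have been analyzed for Markov logic [23, 13] and for the distribution semantics [26]. Two restrictions often make such problems manageable. Asymptotic conditional probabilities are computable for monadic vocabularies, though not in general [6, 7]. Symmetric weighted model counting is polynomial in the domain size with two variables, but can be hard with three [1].

It turns out that $lex$-entailment can simulate Turing machines under both restrictions at once. Our results, all for consistent programs with rational bounds and ground queries, are the following:

- We show that $z$-answers do not depend on the vocabulary, and that $lex$-answers stabilize when each default has at most one variable.

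- We characterize the sequences of nonempty $lex$-answers exactly. In particular, every sequence of nonempty rational subintervals of $[0,1]$ whose $n$th term is computable in time polynomial in $n$ occurs. This is an analog of the Jones–Selman theorem on first-order spectra [11], a theorem that Jaeger [10] used for lower bounds in probabilistic inference.

- We show that monadic two-variable 1-conjunctive programs already produce all these sequences, up to a polynomial slowdown. This needs probabilities: with two-valued interpretations, two-variable programs have eventually periodic answers.

- We determine the degrees of undecidability of independence, stabilization, and convergence of $lex$-answers.

- We show that, for programs with binary predicates, no other way of counting removes the dependence. It occurs and is undecidable under every semantics satisfying a weak postulate against drowning.

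The proofs are collected in Appendices A–D.

## 2 PRELIMINARIES

### 2.1 PROBABILISTIC BACKGROUND

We use the language of [18], with rational bounds. *Classical formulas* are Boolean combinations of atoms over constants and variables. There are no function symbols, quantifiers, or equality. A *universe* $U$ is a finite nonempty set of constants. A *world* is a set of ground atoms over $U$, and an *interpretation* $Pr$ is a probability distribution on worlds.

A *conditional constraint* has the form $(\psi|\phi)[l,u]$, with classical formulas $\psi,\phi$ and rationals $0\le l\le u\le1$. A ground constraint holds in $Pr$ iff
$$l\cdot Pr(\phi)\le Pr(\psi\wedge\phi)\le u\cdot Pr(\phi).$$
A non-ground constraint holds iff all its ground instances over $U$ do. A constraint is *classical* if its interval is $[0,0]$ or $[1,1]$, and a *default* otherwise. We abbreviate $(\alpha|\top)[1,1]$ by $[\alpha]$.

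A *program* $P$ is a finite set of constraints. It is *monadic* if all predicates have arity at most one, and *two-variable* if each constraint has at most two variables. It is *1-conjunctive* if each $\psi$ is an atom and each $\phi$ is $\top$ or a conjunction of atoms. We call programs and constraints with all three properties *simple*.

### 2.2 INHERITANCE WITH OVERRIDING

Fix a universe containing the constants of $P$. Let $S$ and $D$ be the sets of ground instances of the classical constraints and of the defaults of $P$, respectively.

A set $E\subseteq D$ *tolerates* a member $(\psi|\phi)[l,u]$ iff $S\cup E\cup\{[\phi]\}$ is satisfiable. Put $E_0=D$, and let $E_{i+1}$ consist of the members of $E_i$ that $E_i$ does not tolerate. The program is *consistent* iff some $E_i$ is empty [18, Section 6.2]. The members of $E_i\setminus E_{i+1}$ then have *rank* $i$. The *violation vector* of $Pr$ is $(v_k,\dots,v_0)$, where $k$ is the highest rank and $v_i$ counts the defaults of rank $i$ that fail in $Pr$.

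A *query* is a pair $Q=(\beta|\alpha)$ of ground classical formulas. Among the models of $S\cup\{[\alpha]\}$, the *$lex$-minimal* ones are those with lexicographically least violation vector. The *$z$-minimal* ones are those that satisfy $E_i$, for the least $i$ for which this is possible.

For $s\in\{z,lex\}$, the *$s$-answer* is the closed interval from the infimum to the supremum of $Pr(\beta)$ over the $s$-minimal models. It is empty if $S\cup\{[\alpha]\}$ is unsatisfiable. These are the tight answers of [18].

### 2.3 ANSWER SEQUENCES

Let $U_1$ be the set of constants in $P$ and $Q$, or a singleton if there are none. Let $U_n$ result from adding $n-1$ further constants, which we call *anonymous*. We write $s_n(P,Q)$ for the $s$-answer over $U_n$, and call $(s_n(P,Q))_{n\ge1}$ the *$s$-answer sequence*.

## 3 MOTIVATION AND KEY IDEAS

A single anonymous individual can already change a $lex$-answer.

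**Example 3.1** The roof of an aviary is usually open, and each bird is usually dry. No bird is dry when it rains and the roof is open:
$$P=\{(open|\top)[.9,1],\ (dry(X)|\top)[.9,1],\ (dry(X)|rain\wedge open)[0,0]\}.$$
All ground defaults have rank 0. Let $Q=(dry(tweety)|rain)$. Given rain, we must give up either the default about the roof or the defaults about all $n$ birds. For $n=1$, these options are tied, and the $lex$-answer is $[0,1]$. For $n\ge2$, it is $[.9,1]$.

One might propose always to use $U_1$. But then conjoining a tautology about a second bird to the evidence $rain$ changes the answer, so Left Logical Equivalence is lost.

The example only uses a majority effect. To obtain arbitrary behavior, we use the fact that a unary atom $p(c)$ denotes an *event*, which carries far more information than a truth value. Its conditional probabilities given a few fixed events serve as real-valued registers. A second event $r(c)$ serves as a pointer to $c'$ if it is the complement of $p(c')$, and it then carries a copy of the registers of $c'$.

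Minimizing violations forces these pointers to arrange all individuals in one cycle. Each individual then performs a fixed number of steps of a computation. The size of the universe thus supplies both the input and the running time.

## 4 STABLE CASES

We first describe the cases in which the vocabulary has little or no influence.

**Theorem 4.1** *Consistency of a program $P$ does not depend on the universe. If $P$ is consistent, then $z_n(P,Q)=z_1(P,Q)$ for all queries $Q$ and all $n$.*

The next result covers Example 3.1 and all examples in [18]. It does not restrict the classical constraints.

**Theorem 4.2** *Let $P$ be a consistent program in which each default has at most one variable, and let $Q$ be a query. Let $m$ be the number of ground defaults over $U_1$. Then $lex_n(P,Q)$ is the same for all $n\ge m+2$.*

For comparison, define the *two-valued $lex$-answer* by admitting only those models of $S\cup\{[\alpha]\}$ that are concentrated on one world. The ranks remain unchanged.

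**Theorem 4.3** *For every consistent two-variable program and every query, the sequence of two-valued $lex$-answers is eventually periodic.*

## 5 LEXICOGRAPHIC ANSWER SEQUENCES

### 5.1 COST MACHINES

We use a variant of Krentel's machines for optimization problems [14]. A *cost machine* $M$ is a nondeterministic multi-tape Turing machine in which some transitions are *charged*. It must have an accepting computation on each input $1^n$ with $n\ge1$. Each accepting computation outputs two integers $A,B$ in binary, with $0\le A\le B$ and $B\ge1$.

The *cost* of such a computation is its number of charged steps, and its *value* is $A/B$. We write $M[n]$ for the smallest interval containing the values of all cheapest accepting computations on $1^n$. Time bounds refer to all computations.

### 5.2 CHARACTERIZATION

The following theorem answers our question for $lex$-entailment.

**Theorem 5.1** *For a sequence $(J_n)_{n\ge1}$ of nonempty intervals, the following are equivalent:*

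*(a) It is the $lex$-answer sequence of a consistent program and a query.*

*(b) It is the $lex$-answer sequence of a consistent 1-conjunctive program and a query.*

*(c) Some polynomial-time cost machine $M$ satisfies $M[n]=J_n$ for all $n$.*

Its main ingredient is the next result, which contrasts with Theorems 4.2 and 4.3.

**Theorem 5.2** *(a) From a cost machine $M$ and a linear time bound for it, one can compute a consistent simple program $P$ and a query $Q=(q|e)$, with nullary atoms $q,e$, such that $lex_n(P,Q)=M[n]$ for all $n$.*

*(b) For every polynomial-time cost machine $M$, there are such $P$ and $Q$ and an integer $k\ge1$ with $lex_n(P,Q)=M[\lfloor n^{1/k}\rfloor]$ for all $n$.*

We also obtain the possible spectra of Yes/No queries. Here, $\Theta^P_2$ is the class of problems solvable in polynomial time with logarithmically many calls to an NP oracle.

**Corollary 5.3** *(a) Every sequence of nonempty closed subintervals of $[0,1]$ whose rational endpoints are computable in time polynomial in $n$ is a $lex$-answer sequence.*

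*(b) A set of positive integers has the form $\{n\mid lex_n(P,Q)\subseteq[l,u]\}$, with $P$ consistent and $l,u$ rational, iff its unary encoding is in $\Theta^P_2$.*

For example, there is a program that answers $[.9,1]$ when $n$ is prime and $[0,1/n]$ otherwise.

## 6 COMPUTATIONAL COMPLEXITY

Given a consistent program and a query, we consider three problems about the answer sequence:

INDEPENDENCE: Decide whether it is constant.

STABILIZATION: Decide whether it is eventually constant.

CONVERGENCE: Decide whether both its endpoints converge, where an empty answer is written $[1,0]$.

The classes below belong to the arithmetical hierarchy [25], and completeness is under many-one reductions.

**Theorem 6.1** *Under $lex$-entailment, INDEPENDENCE is $\Pi^0_1$-complete, STABILIZATION is $\Sigma^0_2$-complete, and CONVERGENCE is $\Pi^0_3$-complete. This holds both for general and for simple programs.*

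Table 1 combines this with Section 4, where "trivial" means that the answer is always Yes.

Table 1: Complexity of Vocabulary Dependence

| | INDEPENDENCE | STABILIZATION | CONVERGENCE |
|---|---|---|---|
| $z$, general | trivial | trivial | trivial |
| $lex$, one-variable defaults | decidable | trivial | trivial |
| $lex$, simple or general | $\Pi^0_1$-complete | $\Sigma^0_2$-complete | $\Pi^0_3$-complete |

Even when a limit exists, it need not be a computable number.

**Theorem 6.2** *A real in $[0,1]$ is the limit of the lower endpoints of some $lex$-answer sequence iff it is the limit of a computable sequence of rationals. Simple programs suffice to obtain all these limits.*

## 7 SEMANTIC PROPERTIES

We now ask whether some other notion of entailment avoids both drowning and vocabulary dependence. By a *semantics*, we mean any assignment of intervals to consistent programs, queries, and universes.

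Let $G$ be the set of all $d\in D$ such that $S\cup\{d,[\alpha]\}$ is satisfiable. The defaults outside $G$ must be overridden. The following postulate of *Plain Overriding* says that if this removes all conflicts, then nothing else is overridden:

**PO** If $S\cup G\cup\{[\alpha]\}$ is satisfiable, then the answer to $(\beta|\alpha)$ is the range of $Pr(\beta)$ over its models.

Under the premise of **PO**, these models violate exactly $D\setminus G$. Every other model of $S\cup\{[\alpha]\}$ violates a proper superset of it. Hence **PO** holds for $lex$-entailment and for conditional entailment [17]. It also holds for every semantics that minimizes the total weight of violated defaults, for arbitrary positive weights, even if they depend on the universe.

**Theorem 7.1** *There is a consistent program, with predicates of arity at most two, and a query whose answer sequence is non-constant under every semantics satisfying **PO**. For every such semantics, INDEPENDENCE is $\Pi^0_1$-hard on programs with predicates of arity at most two.*

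## 8 SUMMARY AND OUTLOOK

We determined how answers under inheritance with overriding can vary with the vocabulary. Under $z$-entailment, they do not vary. Under $lex$-entailment, the nonempty answer sequences are exactly those of polynomial-time cost machines, and undecidability begins with two variables and unary predicates. On general programs, every vocabulary-independent semantics must give up Plain Overriding.

The answer sequences of simple programs lie between those of linear-time and of polynomial-time cost machines, and their exact class remains open. Another open problem is to characterize the answer sequences under conditional entailment.

## APPENDIX A: PROOFS FOR SECTION 4

Let $U\subseteq V$ be universes containing the constants of $P$ and $Q$. Superscripts indicate the universe. An interpretation over $V$ can be *restricted* to $U$ by marginalization.

Conversely, let $\pi\colon V\to U$ be the identity on $U$. For $Pr$ over $U$, let $\pi^*Pr$ be its image under the map
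$$I\mapsto\{p(\bar c)\mid p(\pi\bar c)\in I\}.$$
Then $(\pi^*Pr)(\phi)=Pr(\pi\phi)$ for all ground $\phi$ over $V$. Both operations preserve being a model of $S$, as well as the probabilities of $\alpha$ and $\beta$.

**Lemma A.1** *For all $i$, we have $E_i^U\subseteq E_i^V$ and $\pi(E_i^V)\subseteq E_i^U$. Hence consistency, the number of ranks, and the ranks of the defaults over $U$ are the same over $U$ and $V$.*

**Proof.** Both inclusions hold for $i=0$. Assume them for $i$.

If $E_i^V$ tolerates $d\in E_i^U$, then restricting the witness shows that $E_i^U$ tolerates $d$. If $d\in E_i^V$ and $E_i^U$ tolerates $\pi d$ with witness $Pr$, then $\pi^*Pr$ shows that $E_i^V$ tolerates $d$. The contrapositives give the inclusions for $i+1$.

Thus $E_i^U=E_i^V\cap D^U$, and $E_i^U$ is empty iff $E_i^V$ is. $\Box$

By symmetry, ranks are also invariant under permutations of the anonymous constants.

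**Proof of Theorem 4.1.** The first claim is part of Lemma A.1. By the same lemma, restriction and $\pi^*$ carry models of $S\cup E_i\cup\{[\alpha]\}$ over either universe to such models over the other. So the least satisfiable level $i$ is the same, and so are the values of $Pr(\beta)$ at that level. $\Box$

**Proof of Theorem 4.2.** Let $n\ge2$. Each ground default mentions at most one anonymous constant. The violation vector over $U_n$ is therefore $\mathbf a+\sum_c\mathbf b_c$. Here, $\mathbf a$ counts violated defaults over $U_1$, and $\mathbf b_c$ counts those mentioning the anonymous constant $c$.

Let $R$ be the set of triples $(\mathbf a,\mathbf b,Pr(\beta))$ realized by models of $S\cup\{[\alpha]\}$ over $U_2$. By restriction and Lemma A.1, each model over $U_n$ has $(\mathbf a,\mathbf b_c,Pr(\beta))\in R$ for all $c$. Choosing $c$ with least $\mathbf b_c$, its violation vector is lexicographically at least $\mathbf a+(n-1)\mathbf b_c$.

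Conversely, let $\pi$ send all anonymous constants to the one in $U_2$. Then $\pi^*$ realizes any triple in $R$ over $U_n$, with $\mathbf b_c=\mathbf b$ for all $c$.

So the values of $Pr(\beta)$ in the $lex$-minimal models are the last entries of the triples in $R$ that minimize $\mathbf a+(n-1)\mathbf b$. The entries of $\mathbf a$ lie between $0$ and $m$. For $n-1>m$, the sign of $a_i-a'_i+(n-1)(b_i-b'_i)$ is thus independent of $n$, and so are the minimizing triples. $\Box$

For Theorem 4.3, recall that the subsets of $\mathbb N^r$ definable in Presburger arithmetic are exactly the *semilinear* sets, that is, the finite unions of sets $\{b+\sum_i\lambda_ip_i\mid\lambda_i\in\mathbb N\}$ [5]. In particular, a definable partial function of one variable is, on each residue class of a suitable modulus, eventually undefined or eventually affine. We write $|x|$ for the sum of the entries of $x$.

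**Lemma A.2** *Let $X\subseteq\mathbb N^r$ be semilinear, and let $f$ be a rational polynomial of degree at most two. Let $X^f$ consist of all $x\in X$ that minimize $f$ on $\{x'\in X\mid |x'|=|x|\}$. Then $X^f$ is semilinear. On each residue class of a suitable modulus, the minimum is eventually undefined or eventually a polynomial in $|x|$.*

**Proof.** By replacing periods with multiples and adding base points, we may assume that the periods $p_i$ of each linear component have equal sums $|p_i|>0$. For one component, put $g(\lambda)=f(b+\sum_i\lambda_ip_i)$.

Suppose that $\lambda$ represents a member of $X^f$, and that $i\neq j$ lie in its support. Moving one unit between $\lambda_i$ and $\lambda_j$, in either direction, cannot decrease $g$. As the Hessian is constant, $|\partial_ig(\lambda)-\partial_jg(\lambda)|$ is bounded by a constant. These differences have bounded denominators, so they take finitely many values.

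Hence $X^f$ is covered by the images of finitely many definable sets $\Lambda$, each given by a component, a support, and the values of these differences. For $\lambda,\lambda'\in\Lambda$ with $|\lambda|=|\lambda'|$,
$$g(\lambda)-g(\lambda')=\tfrac12\big(\nabla g(\lambda)+\nabla g(\lambda')\big)\cdot(\lambda-\lambda')$$
is a fixed linear function of $\lambda-\lambda'$. So the set of points minimizing $g$ within $\Lambda$ for their sum is definable. The lexicographically first such point is a definable function of $|x|$. The minimum within $\Lambda$ is therefore eventually polynomial or undefined on residue classes.

The order between two polynomials is eventually constant. Thus the sums for which a given $\Lambda$ attains the overall minimum form an eventually periodic set. Both claims follow. $\Box$

**Proof of Theorem 4.3.** Fix the set $\omega$ of true atoms over $U_1$. The *type* of an anonymous constant $c$ specifies the truth values of the atoms whose only anonymous constant is $c$. There are finitely many types. Let $x_t$ be the number of constants of type $t$, so that $|x|=n-1$.

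Each ground constraint mentions at most two anonymous constants. Given $\omega$ and the types, the atoms mentioning two anonymous constants can thus be chosen optimally for each pair separately. Feasibility only excludes certain $\omega$, types, and pairs of types, which is a semilinear condition on $x$. By Lemma A.1, the least violation vector for given $\omega$ and $x$ is
$$\mathbf a+\sum_tx_t\mathbf b_t+\sum_{t<t'}x_tx_{t'}\mathbf c_{tt'}+\sum_t\binom{x_t}{2}\mathbf c_{tt},$$
with coefficients independent of $n$.

Apply Lemma A.2 to its components, from the highest rank downward. For each $\omega$, the least vector is then eventually undefined or polynomial in $n$ on residue classes. So the set of optimal $\omega$ is eventually periodic in $n$. This set determines the answer. $\Box$

## APPENDIX B: PROOFS FOR SECTION 5

We translate cost machines into linear automata, these into systems with explicit priorities, and these into programs. We start with the last step.

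### B.1 EXPLICIT PRIORITIES

A *layered system* consists of a finite set $H$ of simple constraints and finite lists $\Delta_0,\dots,\Delta_k$ of simple constraints. The lists may contain repetitions, but not the interval $[1,1]$. Let $v_i(Pr)$ count the pairs of an entry $d$ of $\Delta_i$ and an assignment $\theta$ to its variables such that $d\theta$ fails in $Pr$. An *optimal model* is a model of $H$ with lexicographically least $(v_k,\dots,v_0)$.

**Lemma B.1** *From a layered system, one can compute a consistent simple program with the same constants and a new nullary atom $e$ such that the following holds over every universe over which $H$ is satisfiable. The $lex$-minimal models of $S\cup\{[e]\}$, restricted to the old predicates, are exactly the optimal models.*

**Proof.** Move the non-classical members of $H$ into a new top layer. As $H$ is satisfiable, this preserves the optimal models. Let $k$ denote the new top index. Replace each list entry $(\psi|\phi)[0,0]$ by $(e|\phi\wedge\psi)[0,\frac12]$, which is equivalent to it when $Pr(e)=1$.

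Take new nullary atoms $g_0,\dots,g_k$, and write $g_{k+1}$ for $e$. The program contains:

1. $(\psi|\phi\wedge e)[l,u]$ for each remaining $(\psi|\phi)[l,u]\in H$.

2. $(g_i|g_{i+1})[1,1]$ and the default $\gamma_i=(g_{i+1}|g_i)[0,\frac12]$, for $0\le i\le k$.

3. For each entry $d=(\psi|\phi)[l,u]$ of $\Delta_i$, with variables $X_j$, the default
$$d'=\Big(h_d\ \Big|\ \phi\wedge g_i\wedge on_d\wedge\bigwedge_j on_{d,j}(X_j)\Big)[l,u].$$
Here, $on_d$ and $on_{d,j}$ are new predicates, and $h_d$ is an atom with a new predicate and the arguments of $\psi$.

4. For each such entry, the constraints $(h_d|\psi\wedge e)$, $(\psi|h_d\wedge e)$, $(on_d|e)$, and $(on_{d,j}(X)|e)$, all with interval $[1,1]$.

Let $L_i$ consist of $\gamma_i$ and the ground instances $d'\theta$ with $d$ in $\Delta_i$. Different pairs $(d,\theta)$ give different instances. We claim that $\bigcup_{j\ge i}L_j$ tolerates exactly its members in $L_i$.

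A member of $L_j$ with $j>i$ has $g_j$ in its antecedent. But $Pr(g_j)=1$ forces $Pr(g_i)=Pr(g_{i+1})=1$, which violates $\gamma_i$.

A witness for $\gamma_i$ is the single world $\{g_0,\dots,g_i\}$. For $d'\theta\in L_i$, make $g_0,\dots,g_i$ and the atoms of its antecedent true. Make $h_d\theta$ true with probability $l$, and all other atoms false. In both witnesses, $e$ is false, and $S$ and $\gamma_i$ hold. The $\gamma_j$ with $j>i$ have false antecedents, and so do all other instances from item 3, because of the $on$ atoms. This proves the claim.

So the program is consistent, and $L_i$ is the set of defaults of rank $i$.

In a model of $S\cup\{[e]\}$, all $g$ and $on$ atoms are almost surely true, and $h_d$ is almost surely equivalent to $\psi$. Its violation vector is thus $(v_k+1,\dots,v_0+1)$. Moreover, the restrictions of these models are exactly the models of the remaining $H$. $\Box$

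### B.2 LINEAR INEQUALITIES

The next lemma allows us to put linear inequalities into $H$.

**Lemma B.2** *Consider a rational linear inequality in probabilities $Pr(\phi_t)$, where each $\phi_t$ is a conjunction of atoms of arity at most one, with no variable other than $X$. One can compute a finite set of simple constraints, using new predicates, such that an interpretation extends to a model of this set iff it satisfies the inequality for every value of $X$.*

**Proof.** First consider a condition
$$l\le\frac1N\sum_{t=1}^NPr(\phi_t)\le u,\tag{1}$$
where $0\le l\le u\le1$ and the $\phi_t$ need not be distinct. With new atoms $o_1,\dots,o_N$ and $w(X)$, take:

- $(o_t|\top)[\frac1N,\frac1N]$, $(o_t|\phi_t)[\frac1N,\frac1N]$, and $(o_t|o_{t'})[0,0]$ for $t\ne t'$;
- $(w(X)|\phi_t\wedge o_t)[1,1]$, and $(A|w(X)\wedge o_t)[1,1]$ for each atom $A$ of $\phi_t$;
- $(w(X)|\top)[l,u]$.

In any model, the $o_t$ form a partition up to null sets, and
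$$Pr(w(X))=\sum_tPr(\phi_t\wedge o_t)=\frac1N\sum_tPr(\phi_t).$$
So (1) holds. Conversely, given (1), draw $t$ uniformly and independently of the old world. Make $o_t$ true, make the other $o_{t'}$ false, and give $w(X)$ the truth value of $\phi_t$. This yields a model.

For a general inequality, introduce new atoms $\bar\phi_t(X)$ with $Pr(\phi_t)+Pr(\bar\phi_t(X))=1$, which is a condition of the form (1). Use them to remove negative coefficients, and clear denominators. The inequality now bounds a sum of probabilities, with repetitions, from above. It is thus always true, always false, or of the form (1). The second case is expressed by $(o|\top)[0,0]$ and $(o|\top)[1,1]$. $\Box$

Several inequalities are handled with disjoint sets of new predicates.

### B.3 LINEAR AUTOMATA

A *linear automaton* consists of rational polytopes $Init,Fin\subseteq[0,1]^m$ and finitely many *transitions* $(K_j,w_j)$. Each $K_j\subseteq[0,1]^{2m}$ is a rational polytope, and $w_j\in\mathbb N$ is its weight.

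A *run of length $n$* consists of states $x^0,\dots,x^n$ and indices $j_1,\dots,j_n$ such that $x^0\in Init$, $x^n\in Fin$, and $(x^{i-1},x^i)\in K_{j_i}$ for all $i$. Its *cost* is $\sum_iw_{j_i}$, and its *value* is the first coordinate of $x^0$.

**Lemma B.3** *From a linear automaton that has runs of every length $n\ge1$, one can compute a layered system with one constant $a$ and a nullary atom $q$ such that the following holds over every universe of size $n$. The set $H$ is satisfiable, and the values $Pr(q)$ in the optimal models are exactly the values of the cheapest runs of length $n$.*

**Proof.** *Construction.* Each transition $j$ has two *modes*, an ordinary and a closing one. We use nullary atoms $b_0,\dots,b_{m+1},q,inc$, unary predicates $p,r$, and a unary predicate $t_\mu$ for each mode $\mu$. Put $\delta=1/(2m+4)$ and $\varepsilon=Pr(inc)$. For $0\le i\le m+1$, put
$$x_i(X)=Pr(p(X)\wedge b_i)/\delta,\qquad y_i(X)=1-Pr(r(X)\wedge b_i)/\delta .$$
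Let $x=(x_1,\dots,x_m)$ and $y=(y_1,\dots,y_m)$. Coordinate $m+1$ is a clock. The two modes of $j$ have the following *conditions*:

- Ordinary: $(x,y)\in K_j$ and $y_{m+1}=x_{m+1}+\varepsilon$.
- Closing: $(x,x')\in K_j$ for some $x'\in Fin$; moreover, $y\in Init$, $Pr(q)=y_1$, $x_{m+1}+\varepsilon=1$, and $y_{m+1}=0$.

Projections of rational polytopes are rational polytopes. So each condition is a finite system of inequalities $\ell\le0$ that are affine in the probabilities. Let $\Gamma\ge0$ be a rational upper bound for all these $\ell$. By Lemma B.2, we let $H$ express:

(H1) $Pr(b_i)=\delta$ for all $i$, and $Pr(p(X))=Pr(r(X))=x_0(X)=y_0(X)=\frac12$.

(H2) $\sum_\mu Pr(t_\mu(X))=1$ and $\sum_{\mu\text{ closing}}Pr(t_\mu(a))=1$.

(H3) $\ell\le\Gamma\cdot(1-Pr(t_\mu(X)))$ for each mode $\mu$ and each inequality $\ell\le0$ of its condition.

The layers are:

- $\Delta_4$: $(p(X)|p(Y)\wedge b_0)[0,\frac12]$ and $(r(X)|r(Y)\wedge b_0)[0,\frac12]$.
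- $\Delta_3$: $(p(Y)|r(X))[0,0]$.
- $\Delta_2$: $(t_\mu(X)|\top)[0,0]$ for each mode $\mu$.
- $\Delta_1$: $(t_\mu(X)|\top)[0,0]$ for each closing mode $\mu$.
- $\Delta_0$: $w_j$ copies of $(t_\mu(X)|\top)[0,0]$ for each mode $\mu$ of each transition $j$.

*From models to runs.* We claim that every model of $H$ satisfies, lexicographically,
$$(v_4,v_3,v_2,v_1)\ge(2n,\ n^2-n,\ n,\ 1),\tag{2}$$
and that equality yields a run of length $n$ with cost $v_0$ and value $Pr(q)$. We identify events that differ by a null set.

By (H1), the antecedents in $\Delta_4$ have positive probability. So the $2n$ instances with $X=Y$ fail. If $v_4=2n$, then all other instances hold. The events $p(c)$ are then pairwise distinct, and so are the events $r(c)$.

All these events have probability $\frac12$. Hence the instance $(c,c')$ of $\Delta_3$ holds iff $r(c)$ is the complement of $p(c')$. By distinctness, such pairs form the graph of a partial injection. So $v_3\ge n^2-n$, and in case of equality they form the graph of a permutation $f$. Then $y_i(c)=x_i(f(c))$ for all $i$ and $c$.

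By (H2), $v_2\ge n$. Equality means that each $c$ has one mode $\mu$ with $Pr(t_\mu(c))=1$. By (H3), the condition of this mode holds at $c$. Next, $v_1\ge1$, with equality iff $a$ is the only constant in a closing mode. This proves (2).

Assume equality, and let $n'$ be the length of the cycle of $f$ through $a$. The clock is $0$ at $f(a)$ and $(n'-1)\varepsilon$ at $a$. So $n'\varepsilon=1$, and $\varepsilon>0$. On any other cycle, the clock would increase at every step, which is impossible. Thus $n'=n$.

The states $x(f(a)),x(f^2(a)),\dots,x(f^n(a))$, followed by a state $x'$ from the closing condition, now form a run. Its cost is $v_0$, and its value is $y_1(a)=Pr(q)$.

*From runs to models.* Take a run of length $n$. List the universe as $c_1,\dots,c_n=a$, and let $f$ be the cyclic successor map. On the unit interval with Lebesgue measure, let the $b_i$ be disjoint sets of measure $\delta$. They cover half of the space. Choose the events $p(c_i)$ as follows:

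- Conditional on $b_0$, they are independent with probability $\frac12$.
- The conditional probabilities of $p(c_i)$ given $b_1,\dots,b_{m+1}$ are the entries of $(x^{i-1},(i-1)/n)$.
- In the uncovered half, $p(c_i)$ has just enough measure to reach total probability $\frac12$.

Let $r(c)$ be the complement of $p(f(c))$. Let $Pr(inc)=1/n$, and let $Pr(q)$ be the value of the run. With probability one, give $c_i$ the ordinary mode of $j_i$ if $i<n$, and the closing mode of $j_n$ if $i=n$. Make all other mode atoms false.

The induced distribution on worlds satisfies (H1)–(H3), and so extends to a model of $H$. It attains equality in (2), and $v_0$ is the cost of the run. The two directions together prove the lemma. $\Box$

The next simulation uses the well-known encoding of stacks by real numbers [12, 24].

**Lemma B.4** *From a cost machine $M$ and a linear time bound for it, one can compute a linear automaton whose runs of length $n$ have exactly the same pairs of cost and value as the accepting computations of $M$ on $1^n$, for all $n\ge1$.*

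**Proof.** Replace each tape by two stacks. We may assume that $M$ starts with $1^n$ on one stack and all others empty. We may also assume that it accepts with $A$ and $B$ on two stacks, padded to equal length, with the leading bits on top. This preserves linear time, and the extra steps are not charged.

Encode a stack over $\{1,\dots,g\}$ by
$$code(\text{empty})=0,\qquad code(iw)=\frac{2i+code(w)}{2g+1}.$$
Codes with top symbol $i$ lie in $[\frac{2i}{2g+1},\frac{2i+1}{2g+1}]$. These intervals are disjoint and exclude $0$. So stack tests are closed linear conditions, and pushing and popping are affine maps. Encode control states by distinct rationals in $[0,1]$.

We first build an auxiliary automaton. Its coordinates are $\xi,\tau,\eta,\sigma,\rho_A,\rho_B$, the control state, and the stacks. Every transition preserves $\xi,\tau,\eta$ and adds $\eta$ to $\sigma$. For an integer $\kappa$ fixed below, there are four phases:

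1. Each step pushes $1$ on the input stack. The last step of the phase requires the new value of $\sigma$ to be $1/\kappa$.

2. The machine $M$ is simulated until it accepts. Charged steps have weight $1$. All other transitions, in all phases, have weight $0$.

3. Each step pops bits $A_i,B_i$ from the output stacks and sets $\rho_A:=2\rho_A+A_i\tau$ and $\rho_B:=2\rho_B+B_i\tau$. The phase can be left when these stacks are empty, $\rho_B=1$, and $\rho_A=\xi$.

4. The automaton idles.

In $Init$, the control is in phase 1, the stacks are empty, and $\sigma=\rho_A=\rho_B=0$, while $\xi,\tau,\eta$ are arbitrary. In $Fin$, the control is in phase 4, and $\sigma=1$. Choose $\kappa$ so that phases 1–3 need at most $\kappa n$ steps when $n\ge1$ symbols are pushed.

In a run of length $\kappa n$, we have $\eta=1/(\kappa n)$. So phase 1 pushes exactly $n$ symbols, and phase 2 is an accepting computation on $1^n$. Phase 3 forces $B\tau=1$ and $A\tau=\xi$. The value of the run is thus $\xi=A/B$.

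Conversely, each accepting computation gives such a run, with $\xi=A/B$, $\tau=1/B$, and $\eta=1/(\kappa n)$. All coordinates stay in $[0,1]$, since $A\le B$.

The required automaton has one transition for each sequence of $\kappa$ auxiliary transitions. Its polytope is their relational composition, and its weight is the sum of their weights. $\Box$

### B.4 THE CHARACTERIZATION

**Proof of Theorem 5.2.** For (a), apply Lemmas B.4, B.3, and B.1 in turn. The only constant of the resulting program is $a$, so $|U_n|=n$.

For (b), let $M$ run in time $O(n^k)$. On input $1^N$, a machine $M'$ counts $N$ in binary, computes $n=\lfloor N^{1/k}\rfloor$, and writes $1^n$. This takes $O(N)$ uncharged steps. It then runs $M$ on $1^n$. So $M'$ runs in linear time, and (a) applies. $\Box$

**Proof of Theorem 5.1.** Clearly, (b) implies (a).

Assume (c), and take the program and the integer $k$ constructed for Theorem 5.2 (b). Make each unary predicate $k$-ary. Replace each variable by its own $k$-tuple of distinct variables, and replace $a$ by $(a,\dots,a)$. The new program is 1-conjunctive. Up to renaming ground atoms, its grounding over $n$ constants is the grounding of the old program over $n^k$ constants. It is therefore consistent, with $n$th answer $M[n]$. This gives (b).

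Assume (a). By Lemma A.1, the number of ranks is independent of $n$. The rank of a ground default can be read from a finite table after renaming its anonymous constants. The numbers of ground atoms and ground constraints over $U_n$ are polynomial in $n$. Let $N=|D|$.

Consider a $lex$-minimal model, and let $D'$ be the set of defaults that it satisfies. The models of $S\cup D'\cup\{[\alpha]\}$ form a polytope, and all of them are $lex$-minimal. So both endpoints of the answer are attained at vertices of such polytopes. Apart from nonnegativity, each polytope has polynomially many defining constraints, with coefficients from a fixed finite set. Its vertices thus have polynomially many nonzero entries, of polynomial bit size by Cramer's rule (cf. [4]).

On input $1^n$, let $M$ guess a rational interpretation within this size bound, and reject unless it satisfies $S\cup\{[\alpha]\}$. Otherwise, $M$ makes exactly $\sum_iv_i(N+1)^i$ charged steps, outputs $Pr(\beta)$, and accepts. This number is polynomially bounded in $n$, and it orders violation vectors lexicographically. So the cheapest computations guess $lex$-minimal models, and both endpoints are among their values. Hence $M[n]=J_n$. $\Box$

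**Proof of Corollary 5.3.** For (a), let a machine without charged steps compute both endpoints and output either one.

For (b), an answer that is empty for one $n$ is empty for all $n$, by Appendix A. The set then contains all positive integers. Otherwise, take $M$ from Theorem 5.1. Its least cost is found by binary search with $O(\log n)$ NP queries. One more query asks for an accepting computation of this cost with a value outside $[l,u]$.

For the converse, we follow Krentel [14]. Take a clocked polynomial-time machine that decides the set with $O(\log n)$ oracle queries, padded so that their number depends only on $n$. Simulate it by guessing the oracle answers and verifying a guessed certificate for each Yes. Charge the number whose binary digits, leading digit first, are $0$ for Yes and $1$ for No. Output $1$ or $0$ according to the simulated decision.

The first wrong answer of a surviving simulation must be a No. Such a simulation costs more than the correct one. So $M[n]$ is $[1,1]$ on the given set and $[0,0]$ elsewhere, and Theorem 5.1 applies. $\Box$

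## APPENDIX C: PROOFS FOR SECTION 6

An *enumerator* is a deterministic machine that prints a finite or infinite list $r_1,r_2,\dots$ of rationals in $[0,1]$. It completes at most one number per step, and none in its first step.

Consider the cost machine that, on input $1^n$, runs a given enumerator for $n$ steps and outputs the last completed number, or $0$ if there is none. It has a computable linear time bound. By Theorem 5.2 (a), we can thus compute a consistent simple program whose answers are single points and pass through $0,r_1,r_2,\dots$ in this order. Each entry is repeated finitely often, except that a last entry is repeated forever.

**Proof of Theorem 6.1.** The answers are computable from $P$, $Q$, and $n$ by the algorithms in [18]. The upper bounds follow from the definitions, using the Cauchy criterion for CONVERGENCE.

For hardness, let $W_x$ be the $x$th computably enumerable set. The problem "$W_x$ is empty" is $\Pi^0_1$-complete, and "$W_x$ is finite" is $\Sigma^0_2$-complete [25]. Let an enumerator print $1$ and then $0$ whenever a new element enters $W_x$. The answer sequence is constant iff $W_x$ is empty. It is eventually constant iff $W_x$ is finite.

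By the $\Sigma^0_2$-completeness of finiteness, every $\Pi^0_3$ set has the form $\{x\mid W_{g(x,i)}\text{ is finite for all }i\}$, with $g$ computable. Enumerate all $W_{g(x,i)}$ in parallel. Whenever a new element enters $W_{g(x,i)}$, print $2^{-i}$ and then $0$. If all these sets are finite, then the answers converge to $0$. Otherwise, both $0$ and some $2^{-i}$ occur infinitely often. $\Box$

**Proof of Theorem 6.2.** The lower endpoints form a computable sequence of rationals. Conversely, truncate a given computable sequence to $[0,1]$, and let an enumerator print it. $\Box$

## APPENDIX D: PROOF FOR SECTION 7

By Berger's theorem [2], it is $\Pi^0_1$-complete to decide whether a finite nonempty set $T$ of Wang tiles tiles the plane. By compactness, this is equivalent to tiling $\mathbb N^2$, and to tiling all finite squares. We force large squares by a sum of squares of densities. This technique is familiar from graph limits [16], where density inequalities are also known to be undecidable [8].

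**Proof of Theorem 7.1.** From $T$, we construct a consistent program $P_T$ with query $(q|e)$. Under every semantics satisfying **PO**, its first answer will be $[0,1]$. All answers will be $[0,1]$ if $T$ tiles the plane, and almost all will be $[0,0]$ otherwise. Both claims of the theorem follow from this.

*Construction.* We use a unary predicate $zero$ and binary predicates $ne$, $eq$, $suc$, and $tile_\tau$ for $\tau\in T$. Write the following axioms as quantifier-free formulas $\chi$, and include each as $(\chi|e\wedge q)[1,1]$:

1. The relation $eq$ is an equivalence relation, and a congruence for $zero$, $suc$, and all $tile_\tau$. Any two $zero$ elements are equivalent.

2. If $suc(X,Y)$ and $suc(X',Y')$, then $eq(X,X')\Leftrightarrow eq(Y,Y')$. If $suc(X,Y)$, then $\neg zero(Y)$.

3. Each pair $(X,Y)$ carries exactly one tile. If $suc(X,X')$, then the tiles at $(X,Y)$ and $(X',Y)$ match horizontally, and those at $(Y,X)$ and $(Y,X')$ match vertically.

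Add the classical constraint $(ne(X,X)|e)[0,0]$ and four defaults:
$$(e|\neg ne(X,Y))[0,\tfrac12],\qquad (eq(X,Y)|q\wedge ne(X,Y))[\tfrac13,\tfrac13],$$
$$(suc(X,Y)|q\wedge ne(X,Y))[\tfrac16,\tfrac16],\qquad (zero(X)\wedge zero(Y)|q\wedge ne(X,Y))[\tfrac14,\tfrac14].$$
The program has no constants, so $|U_n|=n$.

*Consistency.* By Theorem 4.1, we may use a one-element universe $\{c\}$. The empty world shows that the first default is tolerated. For the other three, make $e$ false and $q\wedge ne(c,c)$ true. Give $eq(c,c)$, $suc(c,c)$, and $zero(c)$ the probabilities $\frac13$, $\frac16$, and $\frac14$.

*Applying the postulate.* When $Pr(e)=1$, the instance $(c,c')$ of the first default says that $Pr(ne(c,c'))=1$. For $c=c'$, this contradicts $S$. All other ground defaults hold, together with $S$, in the world consisting of $e$ and all $ne(c,c')$ with $c\ne c'$. These defaults therefore form the set $G$, and **PO** applies.

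Below, "model" means a model of $S\cup G\cup\{[e]\}$. The world just described shows that the lower endpoint is always $0$. For $n=1$, the world $\{e,q,eq(c,c),tile_\tau(c,c)\}$, for any $\tau\in T$, is also a model. So the first answer is $[0,1]$.

*Case 1: $T$ tiles $\mathbb N^2$.* Give the constants independent random levels, where level $i\ge0$ has probability $2^{-i-1}$. Interpret $eq$, $suc$, and $zero$ on the levels, and read the tiles from a fixed tiling. Make $e$ and $q$ true, and interpret $ne$ as distinctness of constants. For distinct constants, the three relevant probabilities are
$$\sum_i4^{-i-1}=\tfrac13,\qquad\sum_i2^{-i-1}2^{-i-2}=\tfrac16,\qquad\tfrac12\cdot\tfrac12=\tfrac14.$$
This is a model with $Pr(q)=1$. So every answer is $[0,1]$.

*Case 2: $T$ does not tile the $L\times L$ square, for some $L$.* Consider a world satisfying axioms 1–3. Let $F_{eq}$, $F_{suc}$, and $F_0$ be the fractions of the $n^2$ pairs that satisfy $eq(X,Y)$, $suc(X,Y)$, and $zero(X)\wedge zero(Y)$, respectively.

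For an equivalence class $C$, let $\nu(C)=|C|/n$. Let $\nu^+(C)$ be the value of $\nu$ at its successor class, or $0$ if there is none. Different classes have different successors, and the zero class is not a successor. Hence
$$0\le R:=\sum_C\big(\nu^+(C)-\tfrac12\nu(C)\big)^2\le(F_{eq}-F_0)-F_{suc}+\tfrac14F_{eq}.$$

Suppose that there is a zero class $C_0$. By axiom 2, following successors gives distinct classes $C_0,\dots,C_{m-1}$, where the last has no successor. By axiom 3, they yield a tiling of the $m\times m$ square. So $m<L$. Telescoping gives
$$\nu(C_0)=\sum_{i<m}2^{i+1}\big(\tfrac12\nu(C_i)-\nu^+(C_i)\big).$$
By the Cauchy–Schwarz inequality, $F_0=\nu(C_0)^2\le4^LR$. If there is no zero class, then $F_0=0$, and the same bound holds. Thus every such world satisfies
$$4^{-L}F_0\le\tfrac54F_{eq}-F_0-F_{suc}.\tag{3}$$

Now suppose that some model has $Pr(q)>0$, and take expectations in (3) conditional on $q$. The diagonal pairs have total weight $1/n$. So the expectations of $F_{eq}$, $F_{suc}$, and $F_0$ are within $1/n$ of $\frac13$, $\frac16$, and $\frac14$, respectively. Since $\frac54\cdot\frac13-\frac14-\frac16=0$, we obtain
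$$4^{-L}\Big(\frac14-\frac1n\Big)\le\frac{13}{4n}.$$
This is false for all sufficiently large $n$. For these $n$, every model has $Pr(q)=0$, and the answer is $[0,0]$. $\Box$
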